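\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remk}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\large\bf On the threshold for sparse solutions of the tensor complementarity problem of a Gaussian game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Nash equilibria of a multilinear game correspond to the solutions of a tensor complementarity problem (TCP). We ask how sparse these solutions can be. The game has a fixed number $m\geq 2$ of players with $n$ strategies each. Its payoffs are standard Gaussian, independent across profiles, with correlation $-\eps\leq 0$ between players. We show that sparsity is lost when $\eps$ is of order $(\log\log n)^{-2}$. More precisely, there are constants $0<c<C$, depending on $m$, for which the following hold with probability tending to one. If $\eps\leq c(\log\log n)^{-2}$, there is a solution with $o(\log n)$ nonzero entries, and one can be found in $n^{m+o(1)}$ real arithmetic operations. If $\eps\geq C(\log\log n)^{-2}$, every solution has $n^{1-o(1)}$ nonzero entries. For fixed $\eps>0$ every solution has linearly many.\\

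\noindent{\bf Keywords:} Tensor complementarity problem, sparse solution, multilinear game, random game, threshold.

\noindent{\bf AMS subject classifications:} 90C33, 15A69, 91A06, 60G15.
\end{abstract}

\section{Introduction}
By a theorem of Huang and Qi \cite{HQ}, the Nash equilibria of an $m$-player game are, after rescaling, the solutions of a tensor complementarity problem of order $m$. This problem, written TCP$(q,\mathcal A)$, asks for a vector $u$ with
\begin{equation}
u\geq 0,\qquad \mathcal Au^{m-1}+q\geq 0,\qquad u^T(\mathcal Au^{m-1}+q)=0 .
\end{equation}
For $m=2$ one recovers the linear complementarity problem of a bimatrix game.

A solution with the least number of nonzero entries is called a sparse solution. Such solutions were studied by Chen and Xiang \cite{CX} for matrices and by Luo, Qi and Xiu \cite{LQX} for $Z$-tensors. Deb and Das \cite{DD} approximate them, again for $Z$-tensors, by an $l_p$ regularized model. Their stated motivation is the cost of solving large multilinear games. The tensor of a game is not a $Z$-tensor, and this motivation raises an earlier question: when does a large game have a solution with few nonzero entries at all?

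We answer this question for the Gaussian games of Rinott and Scarsini \cite{RS}, in which the payoffs of two players at the same profile have correlation $-\eps$. They showed that, as the number $n$ of strategies grows, pure equilibria become abundant under a fixed positive correlation and disappear under a fixed negative one. For mixed equilibria of two-player games, both ends of the range $0\leq\eps\leq1$ are understood. When $\eps=0$, B\'ar\'any, Vempala and Vetta \cite{BVV} proved that two strategies per player suffice with high probability; see \cite{CLVZ} for win-lose games. When $\eps=1$ the game is zero-sum and the support has linear size, see Jonasson \cite{J} and Zhou \cite{Z}. In between, Berg and Weigt \cite{BW} described typical equilibria by the replica method. Porter, Nudelman and Shoham \cite{PNS} found in experiments that searching for small supports becomes much slower under negative correlation.

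We locate the transition, up to a constant factor, for every fixed $m\geq2$. With high probability every solution has at least
\[
n\exp\big(-e^{C/\sqrt{\eps}}\big)
\]
nonzero entries (Theorem \ref{lower}). Conversely, if $0\leq\eps\leq c(\log\log n)^{-2}$, then with high probability there is a solution with $O(\log n/(\log\log n)^2)$ nonzero entries (Theorem \ref{upper}). Such a solution can be found in a number of arithmetic operations almost linear in the size of the game (Theorem \ref{algo}).

Here is an informal reason for this scale. Normalize a mixed strategy $x$ to Euclidean length one and sort its entries in decreasing order. Negative correlation imposes a cost proportional to $\eps\|x\|_1^2$. The $N$ heaviest strategies can meet this cost only with help from the lighter ones, and that help is worth $N\sum_{i>N}x_i^2$. This is needed for all $N$ up to about $\log n$, which leads to harmonic weights $x_i\approx\gamma/i$ after the first. The requirement becomes $\gamma^2\gtrsim\eps(1+\gamma\log\log n)^2$, and it can be met only when $\eps\lesssim(\log\log n)^{-2}$.

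The general tools in the proofs are known. They are net arguments, a second moment truncated at every scale in the spirit of Bramson \cite{Br}, sprinkling, and the Kac--Rice formula \cite{AW}. Integral formulas of this kind were used to count equilibria by McLennan and Berg \cite{MB}.

Section 2 fixes the notation and the model. Section 3 proves the lower bound, then constructs the solutions and gives the algorithm.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$, and let $T_{m,n}$ be the space of real tensors of order $m$ and dimension $n$. We view a tensor as a multilinear form. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$ norm, $\|\cdot\|_0$ for the number of nonzero entries and $\one$ for a vector of ones. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The standard normal law has density $\varphi$ and upper tail $\Psi$.

The integer $m\geq2$ is fixed. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $m$ and may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in $\eps$.

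\begin{defn}
A game is a list $\mathcal P=(\mathcal P^1,\dots,\mathcal P^m)$ of tensors in $T_{m,n}$. For $x=(x^1,\dots,x^m)$ with $x^a\in\mathbb R^n$, the payoff of strategy $i$ to player $a$ is
\[
U^a_i(x)=\mathcal P^a(x^1,\dots,x^{a-1},e_i,x^{a+1},\dots,x^m).
\]
We call $x$ an equilibrium if every $x^a$ is nonnegative and nonzero, and $x^a_i>0$ implies $U^a_i(x)=\max_jU^a_j(x)$. Multiplying any $x^a$ by a positive number preserves this property.
\end{defn}

Let $\beta$ exceed every payoff. Put $q=-\one$, and take $\mathcal A\in T_{m,mn}$ with
\[
(\mathcal Au^{m-1})_{(a,i)}=\beta\prod_{b\neq a}\ip{\one}{u^b}-U^a_i(u).
\]

\begin{theorem}[\cite{HQ}]
Every solution of TCP$(q,\mathcal A)$ is an equilibrium. Conversely, let $x$ be an equilibrium and $p_a=\min_i(\mathcal Ax^{m-1})_{(a,i)}$. Then $u^a=p_a(p_1\cdots p_m)^{-1/(m-1)}x^a$ defines a solution.
\end{theorem}

We write $s(\mathcal P)$ for the value of $\|u\|_0$ at a sparse solution. It is the least total support size of an equilibrium.

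\begin{defn}[\cite{RS}]
Let $0\leq\eps\leq1/(m-1)$. In a Gaussian game with parameter $\eps$, the vectors $(\mathcal P^1_{\mathbf i},\dots,\mathcal P^m_{\mathbf i})$, $\mathbf i\in[n]^m$, are independent and centered Gaussian, with variances $1$ and covariances $-\eps$.
\end{defn}

For fixed tensors $W^a$ we then have
\begin{equation}\label{var}
\Var\sum_a\ip{\mathcal P^a}{W^a}=\sum_a\|W^a\|^2-\eps\sum_{a\neq b}\ip{W^a}{W^b}.
\end{equation}
This lies between $(1-(m-1)\eps)\sum_a\|W^a\|^2$ and $2\sum_a\|W^a\|^2$. Sums over $a\neq b$ run over ordered pairs. A centered Gaussian variable $Z$ satisfies
\begin{equation}\label{cher}
\Prob\big(tZ-\tfrac12t^2\Var Z>H\big)\leq e^{-H}.
\end{equation}
If $(Z,U)$ is centered Gaussian and $\Cov(U)$ is invertible, then $Z$ given $U$ is Gaussian with mean $\Cov(Z,U)\Cov(U)^{-1}U$. Its conditional variance is at most $\Var(Z-\ip{w}{U})$ for every fixed $w$.

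For $K\geq1$, the number of vectors in $\mathbb Z_+^N$ with sum at most $K$ is at most
\begin{equation}\label{count}
\min\big\{(e(N+K)/N)^N,\ (e(N+K)/K)^K\big\}.
\end{equation}
We also need the Hardy--Littlewood maximal inequality.

\begin{theorem}[{\cite[Theorem 7.4]{Ru}}]\label{HL}
Let $g:\mathbb R\to[0,m]$ be nondecreasing and let $\kappa>0$. The set of $\sigma$ such that $g(\sigma+\tau)-g(\sigma-\tau)>\kappa\tau$ for some $\tau>0$ has measure at most $6m/\kappa$.
\end{theorem}

\section{Main results}
We begin with the lower bound. Scale an equilibrium $x$ so that $\|x^a\|=1$ for all $a$. Let $S_a$ be the support of $x^a$, and put
\begin{gather*}
k=\sum_a|S_a|,\qquad L=\log(n/k),\qquad v_a=\max_iU^a_i(x),\\
X_a=\|x^a\|_1,\qquad X=\max_aX_a .
\end{gather*}
Call $x$ \emph{thin} if $L\geq L_0$, where $L_0$ is a large constant. In this range $kL\geq\log n$. Let $h=L^{-10}/\sqrt k$, and obtain $\tilde x$ by rounding the entries of $x$ down to multiples of $h$. Then $\|x^a-\tilde x^a\|\leq L^{-10}$.

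\begin{lemma}\label{basic}
With high probability every thin equilibrium has the following properties.

(a) If $0\leq y\leq x$, $\|x^b-y^b\|\leq\eta$ for all $b$, and $|R|\leq k$, then for all $a$,
\[
\sum_{i\in R}\big(U^a_i(x)-U^a_i(y)\big)^2\leq C\eta^2kL.
\]

(b) $\sqrt{2L}\,v_a\geq2L-C\log L$ for all $a$.

(c) $\sqrt k\leq L^5X$.
\end{lemma}
\begin{proof}
We treat each $k$ separately. The failure probabilities will be $O(n^{-2})$, so they can be summed over $k$.

(a) The unit sphere of $\mathbb R^k$ has a $1/(2m)$-net with at most $(1+4m)^k$ points. The norm of a multilinear form is at most twice its largest absolute value on such nets. There are $e^{O(kL)}$ choices of supports and net points. So, except with probability $e^{-2kL}$,
\[
|\mathcal P^a(z^1,\dots,z^m)|\leq C\sqrt{kL}\prod_b\|z^b\|\quad\text{whenever all }\|z^b\|_0\leq k.
\]
Now replace the $x^b$ by the $y^b$ one at a time.

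(b) Define $\theta$ by $\Psi(\theta)=L^2e^{-L}$. Then $\theta^2=2L-O(\log L)$ and $\varphi(\theta)\leq CL^{5/2}e^{-L}$. By \eqref{count} there are $e^{O(kL)}$ possible $\tilde x$. For each of them and each $a$, the variables $U^a_i(\tilde x)$, $i\in[n]$, are independent with a common standard deviation $\varsigma\geq1-mL^{-10}$. The number of them exceeding $\varsigma\theta$ is binomial with mean $kL^2$. It is at least $k$ except with probability $e^{-kL^2/8}$, which allows a union bound. Averaging over $k$ such strategies and using (a) gives $v_a\geq\theta-1/L$. This implies (b).

(c) Suppose that $X<Y:=\sqrt k/L^5$. Since $X\geq1$ we have $k\geq L^{10}$, and hence $k\geq(\log n)^2$ for large $n$. Round $x$ down to multiples of $L^{-8}/Y$ to get $y$. Then $\|x^b-y^b\|^2\leq L^{-8}$. The integer vector $L^8Yy^b$ has sum at most $k/L^2$, so by \eqref{count} there are $e^{O(k/L)}$ possible $y$.

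Take $a$ with $|S_a|\geq k/m$. By (a), at least $j=\lceil k/(2m)\rceil$ of the numbers $U^a_i(y)$ are within $L^{-3}$ of $v_a$. They are therefore at least $\theta-2/L$ and within $2L^{-3}$ of each other. For fixed $y$, the density of $U^a_i(y)$ beyond $\theta-2/L$ is at most $CL^{5/2}e^{-L}$. So such a group of $j$ numbers exists with probability at most
\[
\binom nj\,CL^2e^{-L}\big(CL^{-1/2}e^{-L}\big)^{j-1}\leq L^{5/2}(CL^{-1/2})^j\leq e^{-j}.
\]
The union bound over $a$ and $y$ gives at most $e^{-k/(4m)}$.
\end{proof}

The next inequality is the main step of the lower bound. For positive numbers $r=(r^a_i)_{a\in[m],\,i\in S_a}$ define
\[
\Sigma(r)=\sum_{a\neq b}\ip{r^a}{x^a}X_b,\qquad
\Gamma(r)=\sum_{a\neq b}\ \sum_{i,j:\ r^a_i>r^b_j}\frac{(r^a_ix^b_j)^2}{r^b_j}.
\]

\begin{lemma}\label{key}
With high probability, for every thin equilibrium and every positive $r$ with $\|r\|\leq L/2$,
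\begin{equation}\label{keyeq}
\eps\,\Sigma(r)\leq4\Gamma(r)+C\frac{\log L}{L}\|r\|_1+CL^{-9}\sqrt k .
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$ and put $t=\sqrt{2L}$. A configuration of size $N\leq k$ consists of sets $I_a\subseteq[n]$ with $\sum_a|I_a|=N$, and two vectors $\xi\geq0$ and $\varrho>0$ indexed by the pairs $(a,i)$, $i\in I_a$. Both vectors have norm at most $L$, and their entries are multiples of $h$. By \eqref{count} there are at most
\[
\binom{mn}{N}\Big(2eL^{11}\sqrt{k/N}\Big)^{2N}\leq\exp\big(N(L+2\log(k/N)+C\log L)\big)
\]
configurations. For $\mathbf i\in I_1\times\dots\times I_m$ set
\[
\pi_{\mathbf i}=\min_a\varrho^a_{i_a},\qquad W^a_{\mathbf i}=\frac{\varrho^a_{i_a}}{\pi_{\mathbf i}}\prod_{b\neq a}\xi^b_{i_b},
\]
and let $W^a$ vanish elsewhere. Put $Z=\sum_a\ip{\mathcal P^a}{W^a}$. By \eqref{cher}, all configurations of size $N\geq1$ satisfy
\begin{equation}\label{conf}
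tZ-L\Var Z\leq N\big(L+5\log(k/N)+C\log L\big),
\end{equation}
except with probability $(kL/N)^{-3N}\leq(kL)^{-3}$. The sum of these probabilities over $N$ and $k$ is $O((\log n)^{-3})$. Assume from now on \eqref{conf} and Lemma \ref{basic}.

Round $r$ up to multiples of $h$ to get $\tilde r$, so that $\|\tilde r\|\leq L$. For $\tau>0$, restrict $\tilde x$ and $\tilde r$ to the sets $I_a=\{i:\tilde r^a_i>\tau\}$. This gives a configuration of some size $N_\tau$, with variable $Z_\tau$. We integrate \eqref{conf} over $0<\tau<\max\tilde r$. A profile $\mathbf i$ is present exactly when $\tau<\pi_{\mathbf i}$, and while it is present $W^a_{\mathbf i}$ does not depend on $\tau$. Hence, by Lemma \ref{basic}(a) and (b),
\begin{equation}\label{i1}
t\int Z_\tau\,d\tau=t\sum_{a,i}\tilde r^a_iU^a_i(\tilde x)\geq(2L-C\log L)\|\tilde r\|_1-CL^{-8}\sqrt k .
\end{equation}
By \eqref{var}, $\int\Var Z_\tau\,d\tau=\sum_{\mathbf i}\pi_{\mathbf i}\big(\sum_a(W^a_{\mathbf i})^2-\eps\sum_{a\neq b}W^a_{\mathbf i}W^b_{\mathbf i}\big)$. In the squares we use
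\[
\frac{(\tilde r^a_{i_a})^2}{\pi_{\mathbf i}}\leq\tilde r^a_{i_a}+\sum_{b:\ \tilde r^b_{i_b}<\tilde r^a_{i_a}}\frac{(\tilde r^a_{i_a})^2}{\tilde r^b_{i_b}} .
\]
Note that $\tilde r^a_i>\tilde r^b_j$ implies both $r^a_i>r^b_j$ and $\tilde r^a_i\leq2r^a_i$. So the squares contribute at most $\|\tilde r\|_1+4\Gamma(r)$. In the cross terms we use $\tilde r^b_{i_b}\geq\pi_{\mathbf i}$, which gives
\[
\sum_{\mathbf i}\pi_{\mathbf i}W^a_{\mathbf i}W^b_{\mathbf i}\geq\ip{\tilde r^a}{\tilde x^a}\|\tilde x^b\|_1\prod_{l\neq a,b}\|\tilde x^l\|^2\geq\ip{r^a}{x^a}X_b-CL^{-9}\sqrt k .
\]
Therefore
\begin{equation}\label{i2}
\int\Var Z_\tau\,d\tau\leq\|\tilde r\|_1+4\Gamma(r)-\eps\Sigma(r)+CL^{-9}\sqrt k .
\end{equation}
Finally, $\int N_\tau\,d\tau=\|\tilde r\|_1$. Let $\tilde r_{(l)}$ be the $l$th largest entry of $\tilde r$. Comparison with an integral gives $\sum_{l\leq k}(\log(k/l)-20\log L)_+^2\leq2kL^{-20}$. By the Cauchy--Schwarz inequality,
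\begin{equation}\label{i3}
\int N_\tau\log\frac{k}{N_\tau}\,d\tau\leq\sum_{l\leq k}\tilde r_{(l)}\log\frac kl\leq20\|\tilde r\|_1\log L+CL^{-9}\sqrt k .
\end{equation}
Insert \eqref{i1}, \eqref{i2} and \eqref{i3} into the integral of \eqref{conf}. The terms $L\|\tilde r\|_1$ cancel. Dividing by $L$ and using $\|\tilde r\|_1\leq\|r\|_1+L^{-10}\sqrt k$ gives \eqref{keyeq}.
\end{proof}

\begin{theorem}\label{lower}
Let $\mathcal P$ be a Gaussian game with parameter $0<\eps\leq1/(m-1)$, which may depend on $n$. With high probability,
\[
s(\mathcal P)\geq n\exp\big(-e^{C/\sqrt\eps}\big)\qquad\text{and}\qquad s(\mathcal P)\geq\frac{c\,\eps\log n}{\log\log n}.
\]
\end{theorem}
\begin{proof}
It suffices to consider thin equilibria, on the events of the two lemmas. If all $r^a_i=k^{-1/2}$, then $\Gamma(r)=0$ and $\Sigma(r)\geq k^{-1/2}$. So \eqref{keyeq} gives $\eps\leq Ck\log L/L$. This proves the second bound, because either $k>\sqrt n$ or $L\geq\frac12\log n$.

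For the first bound we must show that $L\leq e^{C/\sqrt\eps}$. We may assume that $L$ exceeds a large constant multiple of $\eps^{-12}$. By \eqref{keyeq} and Lemma \ref{basic}(c),
\begin{equation}\label{D}
\eps\Sigma(r)\leq4\Gamma(r)+CL^{-1/2}X\qquad\text{whenever all }0<r^a_i\leq L^{1/4}x^a_i .
\end{equation}
We apply this twice. Number the players so that $X_1=X$, and let $X_a(w)$ be the sum of those entries of $x^a$ that are at least $w$.

\emph{Step 1.} Put $\lambda=48m/\eps$ and $r^1=\lambda x^1$. For $b\neq1$ put
\[
E^b_j=\sum_{l:\ x^b_l\leq x^b_j}(x^b_l)^2,\qquad r^b_j=x^b_j\min\big\{L^{1/4},(E^b_j)^{-1/3}\big\}.
\]
Then $\|r^b\|^2\leq\int_0^1u^{-2/3}du=3$ and $\Sigma(r)\geq X$. Dropping the condition $r^a_i>r^b_j$ from $\Gamma$ gives
\[
4\Gamma(r)\leq\frac{12mX}{\lambda}+4m\lambda^2\sum_{b\neq1}\sum_jx^b_j\big((E^b_j)^{1/3}+L^{-1/4}\big).
\]
The first term equals $\eps X/4$. By \eqref{D} and the assumption on $L$, some $b\neq1$ has $\sum_jx^b_j(E^b_j)^{1/3}\geq2c_1\eps^3X$, where $c_1>0$ is a constant. Now $E^b_j\leq\min\{1,x^b_jX\}$. So the entries below $w_0=c_1^3\eps^9/X$ contribute at most $c_1\eps^3X$ to this sum, and $X_b(w_0)\geq c_1\eps^3X$. It follows that
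\begin{equation}\label{start}
\Sigma_w:=\sum_{a\neq b}X_a(w)X_b\geq c_1\eps^3X^2\qquad\text{for all }w\leq w_0 .
\end{equation}

\emph{Step 2.} We look for a scale $w\leq w_0$ near which every $x^a$ has little mass. Let $T\geq1$ and $F_a(\sigma)=X_a(e^{-\sigma})/X_a$. Apply Theorem \ref{HL} to $g=\sum_aF_a^{1/4}$ with $\kappa=7m/T$. We obtain $w=e^{-\sigma}\in[e^{-T}w_0,w_0]$ with $g(\sigma+\tau)-g(\sigma-\tau)\leq7m\tau/T$ for all $\tau>0$. Each $F_a^{1/4}$ obeys the same bound, so
\[
F_a(\sigma+\tau)-F_a(\sigma-\tau)\leq C\big(F_a(\sigma)^{3/4}+(\tau/T)^3\big)\tau/T .
\]
Put $\chi(u)=\min\{u/w,w/u\}^{1/4}$ and $D_a=\sum_ix^a_i\chi(x^a_i)$. Integrating the last display against $\frac14e^{-\tau/4}d\tau$ gives $D_a\leq CX_a(F_a(\sigma)^{1/2}T^{-1}+T^{-4})$. Hence
\begin{equation}\label{DD}
\sum_{a\neq b}D_aD_b\leq CT^{-2}\Sigma_w+CT^{-8}X^2 .
\end{equation}

\emph{Step 3.} Take $r^a_i=f(x^a_i)$, where $f(u)=\min\{w,\sqrt{wu},L^{1/4}u\}$. Then $\Sigma(r)\geq w\Sigma_w$. If $f(u)>f(v)$, then $v<\min\{u,w\}$ and
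\[
\frac{f(u)^2v^2}{f(v)}\leq wuv\min\{1,w/u\}\big(\sqrt{v/w}+L^{-1/4}\big)\leq wuv\big(\chi(u)\chi(v)+L^{-1/4}\big).
\]
So $\Gamma(r)\leq w\sum_{a\neq b}D_aD_b+CwL^{-1/4}X^2$. Divide \eqref{D} by $w\Sigma_w$, and use \eqref{start}, \eqref{DD} and $wX\geq c\eps^9e^{-T}$. We get
\[
\eps\leq CT^{-2}+C\eps^{-3}T^{-8}+C\eps^{-12}e^TL^{-1/4}.
\]
If $T$ is a large constant multiple of $\eps^{-1/2}$, the first two terms add up to at most $\eps/2$. Then $L\leq C\eps^{-52}e^{4T}\leq e^{C/\sqrt\eps}$.
\end{proof}

We now turn to existence. We first find many disjoint approximate equilibria. A small reserve of randomness then makes one of them exact.

From here on $k$ and $t$ have a new meaning. Let $M$ be a large integer, to be chosen in terms of $m$. Until it is chosen, \emph{no constant $C$ or $O(\cdot)$ depends on $M$}, and $n$ is large in terms of $M$. Define $\gamma,\Lambda,k$ and $t>0$ by
\[
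\gamma=\frac1{\log\log n},\qquad\Lambda=2048M^2\log M,\qquad k=\Big\lceil\frac{\gamma^2\log n}{\Lambda}\Big\rceil,\qquad te^{t^2/2}=\frac nk .
\]
Assume that $0\leq\eps\leq\gamma^2/(5\Lambda)$, and put $\eps_1=(1+t^{-2})\eps$. Since $t^2\sim2\log n$,
\begin{equation}\label{par}
\eps_1t^2\leq k,\qquad\Lambda k\leq\gamma^2t^2 .
\end{equation}
By comparing covariances we may write
\begin{equation}\label{split}
\sqrt{1+t^{-2}}\;\mathcal P=\mathcal Q+\mathcal N/t,
\end{equation}
where $\mathcal Q$ and $\mathcal N$ are independent Gaussian games with parameters $\eps_1$ and $0$. The symbol $U^a_i$ now refers to payoffs in $\mathcal Q$.

Players $1$ and $2$ will use $k$ strategies each, and the others one each. Put $K_1=K_2=[k]$ and $K_a=\{1\}$ for $a\geq3$. A \emph{position} is a pair $(a,i)$ with $i\in K_a$. There are $d=2k+m-2$ positions. Fix $k$ disjoint subsets of $[n]$ of size $\lfloor n/k\rfloor$. A \emph{frame} assigns to each position $(a,i)$ a strategy of player $a$ from the $i$th subset. Its \emph{block} is the set of profiles formed from these strategies. Two frames \emph{meet} if they agree at some position. When a frame is fixed, we relabel strategies so that position $(a,i)$ holds strategy $i$.

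Choose greedily a set of words $(\ell_2,\dots,\ell_k)\in[M]^{k-1}$ of which any two differ in at least $(k-1)/2$ places. Each choice excludes at most $2^kM^{(k-1)/2}$ words. A word defines unit vectors $x^1=x^2\in\mathbb R^k_+$ by
\[
x^a_i=\frac\gamma i\Big(1+\frac{\ell_i}M\Big)\quad(2\leq i\leq k),
\]
with $x^a_1$ determined by $\|x^a\|=1$. Put $x^a=(1)$ for $a\geq3$. The resulting set $\mathcal X$ of weights satisfies
\[
2^{-k}M^{(k-1)/2}\leq|\mathcal X|\leq M^k,\qquad\|x^a\|_1\leq3,\qquad x^a_i\geq\gamma/i\quad(i\in K_a).
\]

A \emph{candidate} is a frame together with some $x\in\mathcal X$. Let $U\in\mathbb R^d$ list its payoffs $U^a_i(x)$ at all positions, and let $\mathcal W$ be the event $U\in[t,t+1/t]^d$. For a set of positions $I=(I_1,\dots,I_m)$ and $y\in\mathcal X$, write $y_I=(y^1_{I_1},\dots,y^m_{I_m})$ and define
\[
Y(I,y)=\sum_{(a,i)\in I}U^a_i(y_I),\qquad
G(I,y)=\sum_a|I_a|\,\Big\|\bigotimes_{b\neq a}y^b_{I_b}-\bigotimes_{b\neq a}x^b\Big\|^2 .
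\]

\begin{lemma}\label{first}
Fix a candidate, and write $Y=Y(I,y)$ and $G=G(I,y)$.

(a) $\Prob(\mathcal W)=e^{O(k)}(k/n)^d$.

(b) $\Var(Y\mid U)\leq2G$, and on $\mathcal W$,
\[
t\,\E[Y\mid U]-\tfrac12t^2\Var Y=\tfrac12t^2(|I|-G)+O(k).
\]

(c) If $I$ is nonempty and $y\neq x$, then $t^2G\geq64k\log M$.
\end{lemma}
\begin{proof}
(a) By \eqref{var}, the eigenvalues of $\Cov(U)$ lie in $[\frac12,2]$. Each $U^a$ has identity covariance, and $\Cov(U^a_i,U^b_j)=-\eps_1x^a_ix^b_j$ for $a\neq b$. So $\alpha=\Cov(U)^{-1}U$ satisfies $\alpha^a=U^a+\eps_1x^a\sum_{b\neq a}\ip{x^b}{\alpha^b}$. Taking inner products with $x^a$ shows that on $\mathcal W$,
\begin{equation}\label{alpha}
\ip{x^a}{\alpha^a}=O(t),\qquad\alpha^a=U^a+\vartheta_ax^a\quad\text{with }\vartheta_a=O(\eps_1t).
\end{equation}
By \eqref{par}, $\ip U\alpha=dt^2+O(k)$. Thus $\Prob(\mathcal W)=e^{O(k)}t^{-d}e^{-dt^2/2}$, which is (a).

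(b) By \eqref{var}, $Y-\sum_{(a,i)\in I}U^a_i$ has variance at most $2G$. This gives the first claim. Put
\[
\omega_a=\prod_{b\neq a}\ip{y^b_{I_b}}{x^b},\qquad\nu_a=\prod_{b\neq a}\|y^b_{I_b}\|^2,
\]
so that $G=\sum_a|I_a|(1-2\omega_a+\nu_a)$. The covariance of $Y$ and $U^a_i$ is $\omega_a+O(\eps_1y^a_i)$ for $i\in I_a$, and zero otherwise. Hence \eqref{var}, \eqref{par} and \eqref{alpha} give
\begin{equation}\label{mean}
t\,\E[Y\mid U]=t^2\sum_a|I_a|\omega_a+O(k),\qquad t^2\Var Y=t^2\sum_a|I_a|\nu_a+O(k).
\end{equation}
The second claim follows.

(c) Let $N=|I_a|$ be the largest of the sizes, and choose $b\in\{1,2\}$ with $b\neq a$. Contract the tensor in the $a$th term of $G$ with the unit vectors $x^l$, $l\neq a,b$. This shows that its norm is at least $\|\zeta y^b_{I_b}-x^b\|$ for some $\zeta\in[0,1]$. The latter is at least $1-\zeta$, and so by the triangle inequality it is at least $\frac12\|y^b_{I_b}-x^b\|$.

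If $N\leq k/2$, the entries outside $I_b$ give
\[
\|y^b_{I_b}-x^b\|^2\geq\sum_{i=N+1}^{2N}\gamma^2/i^2\geq\gamma^2/(4N).
\]
If $N>k/2$, we use the places where the two words differ. There are at least $(k-1)/2$ of them, and at each the entry of $y^b_{I_b}-x^b$ has size at least $\gamma/(Mk)$. In both cases $G\geq\gamma^2/(32M^2)$. Now apply \eqref{par}.
\end{proof}

Call a candidate a \emph{seed} if $\mathcal W$ holds and
\begin{equation}\label{trunc}
t\,\big|Y(I,y)-\E[Y(I,y)\mid U]\big|\leq\tfrac14t^2G(I,y)+20k\qquad\text{for all }I\text{ and all }y\in\mathcal X .
\end{equation}
This event depends only on the entries of $\mathcal Q$ in the block.

\begin{lemma}\label{second}
Given $\mathcal W$, a candidate is a seed with probability $1-o(1)$. Given that it is a seed, the expected number of seeds whose frames meet its frame is at most $e^{Ck}$.
\end{lemma}
\begin{proof}
By Lemma \ref{first}(b), for given $U,I,y$ the bound \eqref{trunc} fails with probability at most $2\exp(-t^2G/64-5k/2)$. It is trivial for empty $I$. By Lemma \ref{first}(c), the sum over $I$ and $y$ is at most $2^{d+2}e^{-5k/2}=o(1)$.

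Now condition on the entries in the block of a seed. Consider a second candidate with weights $y$, whose frame agrees with the first exactly on a nonempty set $I$. The two blocks share only the profiles in $I_1\times\dots\times I_m$. So the sum of the $d$ payoffs of the second candidate is $Y+Y'$, where $Y=Y(I,y)$ and $Y'$ is independent of the first block. By \eqref{var}, the unconditional variances satisfy $\Var Y+\Var Y'\leq d$.

Let $\mathcal V$ be the event that the second candidate's payoffs at the positions outside $I$ lie in $[t,t+1/t]$. These payoffs also involve no entry of the first block. Weighting by $e^{tY'}$ shifts their mean and preserves their covariance, so their joint density remains at most $1$. The second candidate can be a seed only if $\mathcal V$ holds and $Y+Y'\geq dt$. This has conditional probability at most
\begin{align*}
e^{tY-dt^2}\,\E[e^{tY'};\mathcal V]&\leq t^{|I|-d}\exp\big(-\tfrac12dt^2+tY-\tfrac12t^2\Var Y\big)\\
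&\leq e^{Ck}(k/n)^{d-|I|}e^{-t^2G/4},
\end{align*}
by \eqref{trunc} and Lemma \ref{first}(b). For each $I$ there are at most $(n/k)^{d-|I|}$ frames. By Lemma \ref{first}(c), the total is at most $2^de^{Ck}(1+M^kM^{-16k})$.
\end{proof}

Next we allow the weights of a candidate to move. Let $\mathcal D$ be the set of $z=(x^1+\delta^1,x^2+\delta^2,x^3,\dots,x^m)$, where $\delta^1,\delta^2\in\mathbb R^k$ satisfy
\[
\max_i|\delta^a_i|\leq\frac1{t\sqrt k},\qquad|\ip{\delta^a}{x^a}|\leq t^{-2},\qquad|\ip{\delta^a}{\one}|\leq t^{-2}.
\]
By \eqref{par} these $z^a$ are positive, and $\|z^a\|^2=1+O(t^{-2})$. On the centered cube of side $1/(t\sqrt k)$, the two inner products take values in $[-1,1]$. Cut $[-1,1]^2$ into $O(t^4)$ squares of side at most $t^{-2}$, and take the square with the largest preimage. Subtracting one of its points from that preimage gives a set of allowed $\delta^a$. Since $t=e^{o(k)}$,
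\begin{equation}\label{vol}
\operatorname{vol}\mathcal D\geq e^{-Ck}(t\sqrt k)^{-2k}.
\end{equation}

For $\{a,b\}=\{1,2\}$, let $R^a$ be the $k\times k$ payoff matrix of player $a$ on the block, so that $U^a_i(z)=(R^az^b)_i$ for $i\in[k]$. Put
\[
\hat R^a=R^a+(t\one-R^az^b)(z^b)^T/\|z^b\|^2 .
\]
Let $\psi(u)=1+u^2$ for $u\geq0$ and $\psi(u)=e^{-u^2/4}$ for $u<0$. For a large constant $C_1$, call $z\in\mathcal D$ \emph{regular} if
\begin{gather}
t^2\sum_a\sum_{i\in K_a}(U^a_i(z)-t)^2\leq C_1k,\label{r1}\\
\sum_a\sum_{i\in[n]\setminus K_a}\psi\big(t(U^a_i(z)-t)\big)\leq C_1k,\label{r2}\\
|\det\hat R^a|\geq e^{-C_1k}k^{k/2}\qquad(a=1,2).\label{r3}
\end{gather}
Call the candidate \emph{usable} if the regular points fill at least half of $\mathcal D$.

\begin{lemma}\label{usable}
Given $\mathcal W$, a candidate is usable with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix $z\in\mathcal D$ and condition on $U\in[t,t+1/t]^d$. By Fubini's theorem and Markov's inequality, it suffices to show that each of the three conditions fails with probability $o(1)$, uniformly in $z$ and $U$.

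For $i\in K_a$, the conditional mean of $U^a_i(z)$ is
\[
\alpha^a_i\prod_{b\neq a}\ip{z^b}{x^b}-\eps_1x^a_i\sum_{b\neq a}\ip{z^b}{\alpha^b}\prod_{l\neq a,b}\ip{z^l}{x^l}.
\]
At $z=x$ this equals $U^a_i$. By \eqref{alpha} and the definition of $\mathcal D$, we have $\ip{z^b}{x^b}=1+O(t^{-2})$ and $\ip{\delta^b}{\alpha^b}=O(1/t)$. So the mean is $t+O(1/t)$. Since $\|\delta^b\|\leq1/t$, the conditional covariance matrix of these $d$ payoffs has norm $O(t^{-2})$. The law of large numbers for a $\chi^2_d$ variable gives \eqref{r1}.

The payoffs in \eqref{r2} involve disjoint sets of profiles outside the block. They are independent of $U$ and of each other, and each has a variance $\varsigma^2=1+O(t^{-2})$. The density of $t(U^a_i(z)-t)$ at $u$ is at most $C(k/n)e^{-u/\varsigma^2}$. So each term of \eqref{r2} has first and second moments $O(k/n)$, and Chebyshev's inequality applies.

For \eqref{r3}, note that $\hat R^az^b=t\one$ and that $\hat R^a$ agrees with $R^a$ on $(z^b)^\perp$. Hence $|\det\hat R^a|=t\sqrt k\,|\det R_0|/\|z^b\|$, where $R_0:(z^b)^\perp\to\one^\perp$ is $R^a$ followed by orthogonal projection. By \eqref{var} we may write $\mathcal Q=\mathcal G/\sqrt2+\mathcal H$, where $\mathcal G$ has independent standard Gaussian entries and $\mathcal H$ is independent of $\mathcal G$. Let $B$ be the matrix of $\mathcal G^a$ on the block. Condition on $\mathcal H$, on the other players' tensors in $\mathcal G$, and on $Bx^b$. These determine $U$, while the restriction of $B$ to $(x^b)^\perp$ remains standard Gaussian.

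The projection from $(z^b)^\perp$ to $(x^b)^\perp$ has determinant of absolute value $\ip{x^b}{z^b}/\|z^b\|\geq\frac12$. So $|\det R_0|\geq2^{-k}|\det(F+B_0)|$, where $F$ is fixed and $B_0$ is a standard Gaussian matrix of order $k-1$. Expose the rows of $F+B_0$ in turn. The distance of a row from the span of the earlier ones stochastically dominates a $\chi_j$ variable, where $j$ is the codimension of that span. Therefore
\[
\E|\det(F+B_0)|^{-1/2}\leq\prod_{j<k}\E\chi_j^{-1/2}\leq e^{Ck}k^{-k/4}.
\]
Markov's inequality gives \eqref{r3}.
\end{proof}

Say that a candidate \emph{succeeds} if for some $z\in\mathcal D$ the following holds in the game $\mathcal Q+\mathcal N/t$. The strategies of the frame earn exactly $t$ for players $1$ and $2$, and at least $t$ for the other players. All strategies outside the frame earn at most $t$. By \eqref{split}, such a $z$ is an equilibrium of $\mathcal P$ with $d$ nonzero entries.

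\begin{lemma}\label{exact}
There is a constant $C_2\geq1$ such that, given $\mathcal Q$, each usable candidate succeeds with probability at least $e^{-C_2k}$. For a family of candidates in which no two frames meet, these events are independent given $\mathcal Q$.
\end{lemma}
\begin{proof}
Let $A$ be the matrix of player $a\in\{1,2\}$ on the block in $\mathcal Q+\mathcal N/t$, and define $z^b=tA^{-1}\one$. Change variables from the last column of $A$ to $z^b$. The Jacobian is $|\det A|/|z^b_k|^k$, so $z^b$ has the Kac--Rice density
\[
f(w)=p_{Aw}(t\one)\;\E\big[\,|\det A|\ \big|\ Aw=t\one\big],
\]
where $p_{Aw}$ is the density of $Aw$. Let $w$ be the component $z^b$ of a regular point. By \eqref{r1}, $p_{Aw}(t\one)\geq t^ke^{-Ck}$. Given $Aw=t\one$, the rows of $A$ are independent and $A$ has mean $\hat R^a$. So $\det A$ has conditional mean $\det\hat R^a$. By Jensen's inequality and \eqref{r3}, $f(w)\geq e^{-Ck}(t\sqrt k)^k$.

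The vectors $z^1$ and $z^2$ are independent. By \eqref{vol}, they form a regular point with probability at least $e^{-Ck}$. Condition on such a point. The remaining payoffs receive independent Gaussian noise, with standard deviations $\varsigma/t$ where $\varsigma^2\in[\frac12,2]$. For such $\varsigma$ we have $-\log\Psi(u/\varsigma)\leq C\psi(u)$. So by \eqref{r2}, all strategies outside the frame earn at most $t$ with probability at least $e^{-Ck}$. By \eqref{r1}, the frame strategies of players $3,\dots,m$ independently earn at least $t$ with probability at least $e^{-Ck}$.

Success depends on $\mathcal N^a$ only at profiles whose coordinates other than the $a$th lie in the frame. For frames that do not meet, these sets of entries are disjoint.
\end{proof}

\begin{theorem}\label{upper}
There is $c_0>0$, depending only on $m$, with the following property. If $\mathcal P$ is a Gaussian game with parameter $0\leq\eps\leq c_0(\log\log n)^{-2}$, then with high probability
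\[
s(\mathcal P)\leq\frac{\log n}{(\log\log n)^2}.
\]
\end{theorem}
\begin{proof}
Let $\mu$ be the expected number of candidates satisfying $\mathcal W$. By Lemma \ref{first}(a), $\mu\geq e^{-Ck}M^{(k-1)/2}$. By Lemma \ref{second}, the expected number of seeds is $(1-o(1))\mu$. By the same lemma, the expected number of ordered pairs of seeds that meet, equal pairs included, is at most $e^{C_3k}\mu$ for a constant $C_3$. Fix $M$ so large that
\[
\tfrac14\mu e^{-(C_3+1)k}\geq J:=\lceil e^{2C_2k}\rceil\qquad\text{and}\qquad\Lambda\geq24C_2
\]
for all large $n$. Put $c_0=1/(5\Lambda)$.

Frames that do not meet have disjoint blocks. So the number of seeds has variance at most $e^{C_3k}\mu=o(\mu^2)$, and with high probability there are at least $\mu/2$ seeds. Discard those that are not usable, and those that meet more than $e^{(C_3+1)k}$ seeds. By Lemma \ref{usable} and the bound on pairs, the expected number discarded is $o(\mu)$. With high probability at least $\mu/4$ remain. From these we greedily select $J$ seeds of which no two meet.

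The selection depends only on $\mathcal Q$. By Lemma \ref{exact}, all $J$ seeds fail with probability at most $\exp(-Je^{-C_2k})=o(1)$. So $s(\mathcal P)\leq d\leq\gamma^2\log n$ with high probability.
\end{proof}

The solution just constructed can be built up from its heaviest strategies. We count arithmetic operations and comparisons on real numbers. The numbers $t,\gamma,\sqrt{1+t^{-2}}$ and the weights depend only on $m$ and $n$, and are taken as given.

\begin{theorem}\label{algo}
Under the assumptions of Theorem \ref{upper}, there is a deterministic algorithm that uses $n^{m+o(1)}$ operations in expectation. With high probability it returns a solution of TCP$(q,\mathcal A)$, up to the rescaling of each $u^a$, with at most $\log n/(\log\log n)^2$ nonzero entries.
\end{theorem}
\begin{proof}
For $j\in[k]$, let $I^{(j)}$ be the set of positions $(a,i)$ with $i\leq j$. Given $x\in\mathcal X$, the \emph{score} of a partial frame on $I^{(j)}$ is $Y(I^{(j)},x)$, computed in the observed game $\sqrt{1+t^{-2}}\,\mathcal P$ instead of $\mathcal Q$. The partial frame \emph{passes} if its score is at least $t(|I^{(j)}|-\gamma)$.

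For each $x\in\mathcal X$, list the partial frames on $I^{(1)}$ that pass. Then, for $j=2,\dots,k$, list those extensions of the previous list that pass. For each complete frame in the last list, solve the two linear systems in the proof of Lemma \ref{exact} and test whether the result is an equilibrium.

Write $I=I^{(j)}$. A score has variance at most $(1+t^{-2})|I|$. By \eqref{cher}, the expected length of a list is at most
\[
(n/k)^{|I|}\exp\big(-\tfrac12t^2|I|+\gamma t^2+\tfrac12|I|\big)\leq(et)^de^{\gamma t^2}=n^{o(1)}.
\]
There are at most $n^m$ initial partial frames, each partial frame has at most $n^2$ extensions, and $|\mathcal X|=n^{o(1)}$. This gives the operation count.

It remains to check that the $J$ selected seeds pass at every stage. For $y=x$ we have $\omega_a=\nu_a\geq1-8\gamma^2/j$, and so $G(I,x)=O(\gamma^2)$. By \eqref{mean}, \eqref{trunc} and \eqref{par}, a seed has $Y(I,x)\geq t(|I|-C\gamma^2)$. The noise $\mathcal N/t$ adds to the score a centered Gaussian of variance at most $d/t^2\leq1$. So the seed fails a given stage with probability at most $e^{-\gamma^2t^2/8}\leq e^{-3C_2k}$. Since $kJe^{-3C_2k}=o(1)$, with high probability all $J$ seeds reach the last list, and one of them succeeds.
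\end{proof}

\begin{corol}
Fix $m\geq2$. There are constants $0<c_0<C_0$ such that a Gaussian game with parameter $\eps\in[0,1/(m-1)]$ satisfies the following with high probability.

(a) If $\eps\leq c_0(\log\log n)^{-2}$, then $s(\mathcal P)=o(\log n)$. If $\eps=c_0(\log\log n)^{-2}$, then $s(\mathcal P)=(\log n)^{1-o(1)}$.

(b) If $\eps\geq C_0(\log\log n)^{-2}$, then $s(\mathcal P)\geq ne^{-\sqrt{\log n}}$.

(c) If $\eps>0$ is fixed, then $s(\mathcal P)\geq\delta n$ for some $\delta=\delta(m,\eps)>0$.
\end{corol}
\begin{proof}
Combine Theorems \ref{lower} and \ref{upper}. For (b), take $C_0\geq4C^2$, where $C$ is the constant in Theorem \ref{lower}.
\end{proof}

\begin{remk}
As the regularization parameter tends to zero, minimizers of the $l_p$ model of \cite{DD} accumulate only at solutions of the TCP. For a Gaussian game with fixed $\eps>0$, all these limits therefore have linear support with high probability, whatever $p\in(0,1)$ is used. For the same reason, a search through all supports in order of size then takes exponential time.
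\end{remk}

\section{Conclusion}
For Gaussian games with a fixed number of players, the sparse solution of the associated TCP grows from less than logarithmic size to size $n^{1-o(1)}$ as $\eps$ changes by a constant factor at the scale $(\log\log n)^{-2}$. Below this window, a solution of less than logarithmic size, not necessarily the sparsest, can be found with high probability in almost linearly many operations. We have not shown that the constants $c_0$ and $C_0$ can be taken arbitrarily close. We also leave open whether the doubly exponential dependence on $\eps^{-1/2}$ in Theorem \ref{lower} is attained for small fixed $\eps$.

\end{document}
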